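\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\operatorname{E}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KS}{\operatorname{KS}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\Z}{\bm Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Minimax-Optimal Perturbation-Assisted Inference through Undersmoothed Sample Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Perturbation-Assisted Inference (PAI) estimates the distribution of a statistic of $n$ observations by simulating from a generator trained on $m$ holdout observations. Liu, Shen and Shen bound its error by $n$ times the total variation error of the generator. For $d$-dimensional densities of smoothness $r$, their bound needs $m\gg n^{2+d/r}$, and its Hellinger refinement needs $m\gg n^{1+d/(2r)}$. This paper determines the optimal guarantee. We extend their theorem so that the random part of the training error enters through the overlap of two independently trained generators. We then find the minimax error of PAI, over all generators and all statistics, for Besov densities bounded away from zero and infinity. The result holds up to constant factors for every $n$ and $m$. For H\"older densities, the error is of order
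$\min\{1,\sqrt{n/m}+\min[n^2/m,(n^{1+d/(4r)}/m)^{2r/(2r+d)}]\}$,
so it vanishes if and only if $m\gg n^{1+\min\{1,d/(4r)\}}$. Finally, we show that undersmoothing is necessary: a generator that is rate-optimal for density estimation needs $m\ge n^{1+d/(2r)}$ up to logarithmic factors.
\end{abstract}

\section{Introduction}

Generative models offer a way to quantify the uncertainty of a statistic whose distribution is intractable. One trains a generator, draws many synthetic samples, and recomputes the statistic on each. Liu, Shen and Shen \cite{LSS} develop this idea as Perturbation-Assisted Inference (PAI), with a generator called Perturbation-Assisted Sample Synthesis (PASS). Let $P$ be the law of an observation and $Q$ the law learned from a holdout sample of size $m$. Their main result, Theorem 1 of \cite{LSS}, concerns an arbitrary permutation-invariant statistic of $n$ observations. It bounds the Kolmogorov--Smirnov error after $D$ Monte Carlo (MC) replications, with probability $1-\delta$, by
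\begin{equation}\label{old}
\sqrt{\frac{\log(4/\delta)}{2D}}+n\cdot\TV(Q,P).
\end{equation}
They apply it to $d$-dimensional Besov densities of smoothness $r$, for which diffusion models attain the optimal total variation rate $m^{-r/(2r+d)}$ up to logarithms \cite{Oko}. The bound then vanishes only if $m\gg n^{2+d/r}$.

The strongest guarantees for arbitrary statistics that we know of replace $n\TV(Q,P)$ by the distance $\TV(Q^n,P^n)$ between whole samples; see \cite{SLS} and, for conditional randomization tests, \cite{BWBS}. This distance is at most $\sqrt n$ times the Hellinger distance, which lowers the requirement to $m\gg n^{1+d/(2r)}$. The minimax lower bound for density estimation \cite{Tsy} prevents any further gain by this route. Recent theory for the generative bootstrap \cite{TYDH,LH} asks much less of the generator, but it treats structured statistics, such as M-estimators and empirical processes, recentered at the fitted law.

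This paper finds how large the holdout sample must be when the statistic is arbitrary. The event that attains $\TV(Q^n,P^n)$ depends on the trained generator, whereas the statistic in PAI does not. A fixed statistic responds to the bias of the generator at first order, but it detects most of the training noise only at second order. It therefore pays to accept more noise in exchange for less bias. The contributions are as follows.

\begin{enumerate}
\item[(1)] {\bf A General Bound.} Theorem \ref{thm1} applies to every generator and contains \eqref{old}. It controls training noise through the inner product of the errors of two independent training runs.

\item[(2)] {\bf The Minimax Error.} Theorem \ref{thm2} gives matching upper and lower bounds on the Besov scale considered in \cite{LSS}, for all sample sizes and with no logarithmic gap. The lower bound covers every generator, including randomized and singular ones.

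\item[(3)] {\bf Necessity of Undersmoothing.} Theorem \ref{thm3} shows that a generator with optimal total variation error cannot reach the optimal holdout size.
\end{enumerate}

\begin{table}[ht]
\centering
\caption{Holdout size at which each guarantee vanishes, for Besov densities with $p\ge2$.}
\begin{tabular}{@{}lll@{}}
\toprule
Guarantee & Holdout size & Case $r=d$\\ \midrule
$n\TV(Q,P)$ \cite{LSS} & $m\gg n^{2+d/r}$ & $n^3$\\
$\TV(Q^n,P^n)$ \cite{SLS,BWBS}, best generator & $m\gg n^{1+d/(2r)}$ & $n^{3/2}$\\
Theorem \ref{thm2}, necessary and sufficient & $m\gg n^{1+\min\{1,d/(4r)\}}$ & $n^{5/4}$\\ \bottomrule
\end{tabular}
\end{table}

Section \ref{sec:syn} describes the generators, and Section \ref{sec:inf} defines the inference error and relates it to neighboring problems. Section \ref{sec:stat} states the results. The supplementary materials give the technical lemmas and all proofs.

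\section{Undersmoothed Sample Synthesis}\label{sec:syn}

\subsection{Sample Synthesis}

A \emph{generator} is a measurable, possibly randomized rule that maps an iid holdout sample of size $m$ from $P$ to a probability measure $Q$. Given $Q$, synthetic observations are iid from $Q$. In PASS, $Q$ is the image of a base distribution under a fitted transport. Its rank matching and perturbation steps do not alter the law of a permutation-invariant statistic \cite[Lemma 1]{LSS}, so only $Q$ matters here. We write $Qu=\int u\,dQ$, and $P_m$ for the empirical measure of the holdout sample.

{\bf Series Generator.} Let $P_0$ be a known probability measure, such as the uniform law or a pre-trained model. Let $\psi_1,\ldots,\psi_k$ be orthonormal in $L^2(P_0)$, with a span $V$ that contains the constants. The series generator has $P_0$-density
\begin{equation}\label{series}
\Proj(\hat g),\qquad \hat g=\sum_{i=1}^k(P_m\psi_i)\psi_i .
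\end{equation}
Here $\Proj(h)=(h-c_h)_+$, with the constant $c_h$ chosen to make the integral one. This is the $L^2(P_0)$ projection onto the probability densities; see \cite{GHU} for this correction.

\subsection{Besov Data-Generating Distributions}\label{sec:besov}

Fix $0<p,q\le\infty$ and $r>d(1/p-1/2)_+$, and put
\[
s=r/d,\qquad \bar p=\min(p,2),\qquad K_j=2^{jd}.
\]
Let $\{\psi_{jl}:j\ge j_0\}$ be a sufficiently regular boundary-corrected orthonormal wavelet basis of $L^2([0,1]^d)$ \cite{CDV}. Level $j_0$ includes the scaling functions, whose span contains the constants. Level $j$ has $O(K_j)$ elements, supported on cubes of side $O(2^{-j})$, and
\begin{equation}\label{wav}
\Big\|\sum_l|\psi_{jl}|\Big\|_\infty\lesssim K_j^{1/2},\qquad \|\psi_{jl}\|_1\lesssim K_j^{-1/2}.
\end{equation}
We use the wavelet form of the Besov norm: $\|h\|_{B^r_{p,q}}$ is the $\ell^q$ norm over $j$ of $K_j^{s+1/2-1/p}\|(\ip{h}{\psi_{jl}})_l\|_{\ell^p}$. For $B>1$ and $L>0$, let $\cP$ be the set of laws on $[0,1]^d$ whose density $g$ satisfies
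\[
1/B\le g\le B,\qquad \|g-1\|_{B^r_{p,q}}\le L .
\]
The choice $p=q=\infty$ gives the H\"older--Zygmund class. Define the \emph{effective holdout size}
\begin{equation}\label{N}
N=\begin{cases}
m\,(m/n)^{2/\bar p}, & m\le n^2,\\
m^{1+1/\bar p}\,(m/n^2)^{(1-1/\bar p)_+}, & m>n^2 .
\end{cases}
\end{equation}
For $p\ge2$, both lines give $N=m^2/n$.

{\bf Undersmoothed Generator.} Put $k_*=N^{1/(2s+1)}$. This is the resolution that a density estimator would use with $N$ observations, although only $m$ are available. If $m<n$, or $k_*\ge\min(n^2,m^2/n^2)$, or $m$ is below a fixed constant, return $P_m$. Otherwise proceed in three steps.
\begin{enumerate}
\item[(1)] Let $j_1\ge j_0$ be the first level with $K_{j_1}\ge k_*$, and $J$ the last level with $K_J\le m/\log^2m$. Compute the empirical wavelet coefficients $\tilde\beta_{jl}$ from one half of the holdout sample.
\item[(2)] Keep every $\psi_{jl}$ with $j\le j_1$. For $j_1<j\le J$, keep $\psi_{jl}$ if $|\tilde\beta_{jl}|>\tau_j$, where $\tau_j=C_0(j-j_1)/\sqrt m$ and $C_0$ is a large constant.
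\item[(3)] Apply \eqref{series} to the other half, with the retained functions and the uniform $P_0$.
\end{enumerate}
Wavelet thresholding of densities and level-dependent thresholds are classical \cite{DJKP,DJ}. The point specific to inference is the choice of $k_*$.

\section{Perturbation-Assisted Inference}\label{sec:inf}

Let $H$ be a measurable $\mathbb R^\ell$-valued statistic of an inference sample $\Z\sim P^n$, with distribution function $F_H$. Neither $H$ nor $\Z$ depends on the holdout sample. PAI evaluates $H$ on $D$ independent samples from $Q^n$ and returns the empirical distribution function $\tilde F_H$. Its error is $\KS(\tilde F_H,F_H)=\sup_x|\tilde F_H(x)-F_H(x)|$. For scalar $H$, the test that rejects when $\tilde F_H(H(\Z))\le\alpha$ has Type-I error at most $\alpha+\KS(\tilde F_H,F_H)$, conditionally on $\tilde F_H$.

The part of the error caused by the generator is
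\[
\Delta_H(Q)=\sup_{x\in\mathbb R^\ell}|Q^n(H\le x)-P^n(H\le x)|.
\]
The empirical distribution function of $D$ iid vectors in $\mathbb R^\ell$ has expected uniform error $O(D^{-1/2})$, with a constant depending only on $\ell$ \cite{Kie}. Together with Jensen's inequality, this gives
\[
\E\Delta_H(Q)\le\E\KS(\tilde F_H,F_H)\le\E\Delta_H(Q)+O(D^{-1/2}).
\]
We therefore study the risk of a generator and the minimax risk,
\[
\cR(Q)=\sup_{P\in\cP}\sup_H\E\Delta_H(Q),\qquad \cR^*(n,m)=\inf_Q\cR(Q),
\]
where $H$ ranges over permutation-invariant statistics of a fixed dimension $\ell$. One generator must serve all of them. The upper bounds below do not use permutation invariance.

{\bf Connection with Resampling.} Subsampling the raw holdout data without replacement \cite{PR} has error $O(\sqrt{n/m})$. It is not a generator, since it does not produce iid draws from a fitted law. The distance between sampling with and without replacement is $O(n^2/m)$ in general \cite{DF}. On an alphabet of size $k$ it is $O(n\sqrt k/m)$, by Stam's inequality \cite{Stam} and Pinsker's inequality. These are the closest precedents for our upper bounds. Theorem \ref{thm2} identifies the smallest additional error that an iid generator can have on a smoothness class.

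{\bf Connection with Sample Amplification.} A square-root saving in dimension relative to learning also occurs in sample amplification \cite{AGSV,AGHSV}. There the output is one data set, larger than the input, whose entries may be arbitrarily dependent given the input. Private multi-sampling \cite{CN} allows such dependence too. Without a privacy constraint, producing $n\le m$ outputs in that sense is trivial, so lower bounds for those problems do not apply here.

\section{Statistical Guarantee and Optimality}\label{sec:stat}

Unless stated otherwise, constants, including those in $\lesssim$ and $\asymp$, depend only on $(d,r,p,q,B,L,\ell)$ and the wavelet basis.

\subsection{General Inference through the Overlap}

The first theorem holds on any sample space. It compares $Q$ with a random probability measure $Q_\circ$ that is used only in the analysis and may depend on $P$ and on the holdout sample.

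\begin{theorem}[Validity of PAI through the overlap]\label{thm1}
Let $Q$ be any generator, and let $dQ_\circ/dP=1+f$ with $f\in L^2(P)$ almost surely. Let $f'$ be an independent copy of $f$, let $\chi=P(ff')$, and define
\[
\sigma^4=\sup_{Pu^2\le1}\E\{P(fu)\}^4,\qquad
\omega^4=\E\{(1+\chi)^n-1-n\chi\}^2 .
\]
Then every statistic $H$ satisfies
\begin{equation}\label{overlap}
\Delta_H(Q)\le\TV(Q^n,Q_\circ^n)+\Delta_H(Q_\circ),\qquad
\{\E\Delta_H(Q_\circ)^2\}^{1/2}\le C_\ell(\sqrt n\,\sigma+\omega),
\end{equation}
where $C_\ell=(2^{1/(4\ell)}-1)^{-\ell}$. In particular, for scalar $H$, with probability at least $1-\delta$,
\begin{equation}\label{new}
\KS(\tilde F_H,F_H)\le\sqrt{\frac{\log(4/\delta)}{2D}}+\TV(Q^n,Q_\circ^n)+\frac{8(\sqrt n\,\sigma+\omega)}{\sqrt\delta}.
\end{equation}
\end{theorem}

\begin{remark}
For $Q_\circ=P$ we have $\sigma=\omega=0$, and \eqref{new} recovers \eqref{old} and its refinement by $\TV(Q^n,P^n)$. The gain comes from taking $Q_\circ$ to be the truth plus the training noise. Noise of size $m^{-1/2}$ in each of $k$ directions has squared norm about $k/m$, while two independent copies have overlap only about $\sqrt k/m$.
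\end{remark}

\begin{prop}[Series generator]\label{prop1}
Let $P$ have $P_0$-density $g$ with $1/B\le g\le B$, and suppose that $\|v\|_\infty\le\sqrt m\|v\|_2$ for all $v\in V$. Let $\Pi$ be the orthogonal projection onto $V$ and $\xi=\hat g-\Pi g$. For any decomposition $g-\Pi g=b_1+b_2$ in $L^2(P_0)$, the generator \eqref{series} satisfies
\[
\sup_H\E\Delta_H(Q)\lesssim\sqrt{\frac nm}+\frac{n\sqrt k}{m}+\sqrt n\|b_1\|_2+n\|b_2\|_1+\Pr\Big(\|\xi\|_\infty>\frac1{2B}\Big).
\]
Norms are taken under $P_0$, and the constant depends only on $B$ and $\ell$.
\end{prop}

The noise from fitting $k$ coefficients is thus harmless once $m\gg n\sqrt k$, provided it is uniformly small. The Hellinger bound asks for $m\gg nk$, and \eqref{old} asks for $m\gg n^2k$.

\subsection{Optimal Inference with Holdout}

\begin{theorem}[Minimax error of PAI]\label{thm2}
For all $n,m\ge1$, with $N$ as in \eqref{N},
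\begin{equation}\label{rate}
\cR^*(n,m)\asymp\min\Big\{1,\ \sqrt{\frac nm}+\frac nm\min\big(n,\ N^{d/(4r+2d)}\big)\Big\},
\end{equation}
and the undersmoothed generator attains this rate. Along any sequence of sample sizes, $\cR^*(n,m)\to0$ if and only if
\begin{equation}\label{threshold}
\frac{m}{n^{1+\gamma}}\to\infty,\qquad \gamma=\min\Big\{1,\ \frac{d}{4r+d-2d/\bar p}\Big\}.
\end{equation}
\end{theorem}

\begin{remark}
For $p\ge2$, the rate reads
\[
\cR^*(n,m)\asymp\min\Big\{1,\ \sqrt{\frac nm}+\min\Big[\frac{n^2}{m},\ \Big(\frac{n^{1+d/(4r)}}{m}\Big)^{\frac{2r}{2r+d}}\Big]\Big\}.
\]
The last term is the Hellinger bound $\sqrt n\,m^{-r/(2r+d)}$ with $m$ replaced by $m^2/n$.
\end{remark}

\begin{remark}
The condition $r>d(1/p-1/2)_+$ gives $\gamma<d/(2r)$. The improvement over the Hellinger requirement is therefore polynomial for every admissible $(d,r,p,q)$. When $\gamma<1$, the size $n^{1+\gamma}$ agrees with the sample size for nonparametric testing at $L^2$ separation $n^{-1/2}$ \cite{IS,LS}.
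\end{remark}

\subsection{Inference with an Optimal Density Estimator}

The next result shows that a generator suited to inference must be noisy as a density estimator.

\begin{theorem}[Necessity of undersmoothing]\label{thm3}
There is $c>0$ such that every generator with $\cR(Q)\le c$ satisfies
\begin{equation}\label{noisy}
\sup_{P\in\cP}\E\TV(Q,P)\ge\frac{c}{\log(2n)}\min\Big\{1,\sqrt{\frac{n^{d/(2r)}}{m}}\Big\}-\frac1{\sqrt n}.
\end{equation}
Consequently, suppose that $\sup_{P\in\cP}\E\TV(Q,P)=O(m^{-r/(2r+d)}\log^am)$ for some $a\ge0$, and that $\cR(Q)\to0$ as $n\to\infty$. Then $n^{1+d/(2r)}=O(m\log^{a'}n)$, where $a'=(2a+2)(2r+d)/d$.
\end{theorem}

Theorem \ref{thm3} applies to any generator with the accuracy that \cite{LSS} quotes from \cite{Oko} for diffusion models. For such generators, the Hellinger requirement is the true one up to logarithms, and reaching \eqref{threshold} requires different training. The densities in our lower bounds are constant near the boundary, so additional smoothness assumptions there do not change this conclusion.

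\section{Conclusion}

This paper determines the minimax error of PAI on Besov balls and the holdout size at which it vanishes. That size is polynomially smaller than the one needed to make $Q^n$ close to $P^n$ in total variation, and rate-optimal density estimators cannot attain it.

The optimality results concern the worst statistic. A particular statistic, such as a pivotal one, may need far less. They also assume densities bounded away from zero and infinity, and the optimal generator uses $n$, $r$, $p$ and $B$. Theorem \ref{thm1} applies to neural generators, but we have not bounded their overlap.

\section*{Supplementary Materials}

\section{Proofs of the Upper Bounds}

\noindent{\bf Proof of Theorem \ref{thm1}:}
The first inequality in \eqref{overlap} is the triangle inequality. For the second, we combine the Hoeffding decomposition, the two-copy second moment identity used in testing theory \cite{IS}, and dyadic chaining.

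Adjoin independent uniform variables $V_1,\ldots,V_\ell$ to $\Z=(Z_1,\ldots,Z_n)$. Let $\mathbb P$ and $\mathbb Q$ be the resulting extensions of $P^n$ and $Q_\circ^n$. Then
\[
\frac{d\mathbb Q}{d\mathbb P}=1+\sum_{i=1}^nf(Z_i)+R,\qquad R=\sum_{|I|\ge2}\prod_{i\in I}f(Z_i).
\]
Let $R'$ be built in the same way from $f'$. Since $Pf=Pf'=0$, we have $\ip{R}{R'}=(1+\chi)^n-1-n\chi$ in $L^2(\mathbb P)$. Hence every finite orthonormal family $(e_i)$ satisfies
\begin{equation}\label{HS}
\sum_i\big(\E\ip{R}{e_i}^2\big)^2\le\|\E(R\otimes R)\|_{\rm HS}^2=\E\ip{R}{R'}^2=\omega^4 .
\end{equation}
If $\|R\|$ is unbounded, apply this argument to $R\,1\{\|R\|\le T\}$ and let $T\to\infty$.

For an event $A$, put $u_A(z)=\sum_i\{\mathbb P(A\mid Z_i=z)-\mathbb P(A)\}$. The variables $\mathbb P(A\mid Z_i)-\mathbb P(A)$ are the projections of $1_A$ on mutually orthogonal subspaces. The Cauchy--Schwarz and Bessel inequalities thus give $Pu_A^2\le n\mathbb P(A)$. Moreover,
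\[
\mathbb Q(A)-\mathbb P(A)=P(fu_A)+\ip{R}{1_A}.
\]
Let $\mathcal A$ be a finite family of disjoint events, each of $\mathbb P$-probability at most $\rho$. Then $\sum_{A}\mathbb P(A)^2\le\rho$, and so
\[
\E\sum_{A\in\mathcal A}\{P(fu_A)\}^4\le n^2\sigma^4\rho,\qquad
\E\sum_{A\in\mathcal A}\ip{R}{1_A}^2\le\rho^{1/2}\omega^2 .
\]
The second bound uses Cauchy--Schwarz and \eqref{HS} for the functions $1_A/\mathbb P(A)^{1/2}$, with null events omitted. It follows that
\begin{equation}\label{partition}
\Big\{\E\max_{A\in\mathcal A}|\mathbb Q(A)-\mathbb P(A)|^2\Big\}^{1/2}\le\rho^{1/4}(\sqrt n\,\sigma+\omega).
\end{equation}

Let $F_a$ be the distribution function of the coordinate $H_a$ under $P^n$, and put $U_a=F_a(H_a-)+V_a\{F_a(H_a)-F_a(H_a-)\}$. Under $\mathbb P$, each $U_a$ is uniform and $\{H_a\le x\}=\{U_a<F_a(x)\}$ almost surely. This identity also holds under $\mathbb Q\ll\mathbb P$.

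By binary expansion, any box $\prod_a[0,t_a)$ in the unit cube is a disjoint union of dyadic boxes, with at most one of each shape $2^{-i_1}\times\cdots\times2^{-i_\ell}$, $i_a\ge1$. The boxes of one shape are disjoint, and each contains $U$ with probability at most $2^{-\max_ai_a}\le2^{-\sum_ai_a/\ell}$. Summing \eqref{partition} over the shapes proves \eqref{overlap}.

For $\ell=1$, the MC error exceeds $t$ with probability at most $2e^{-2Dt^2}$ \cite{Mas}. Allot $\delta/2$ to this event and $\delta/2$ to Markov's inequality for $\Delta_H(Q_\circ)^2$. Since $\sqrt2\,C_1<8$, we obtain \eqref{new}. \hfill$\square$

\medskip
\noindent{\bf Proof of Proposition \ref{prop1}:}
For $u\in L^2(P_0)$, we have $P_0(\xi u)=(P_m-P)\Pi u$. In particular, $P_0\xi=0$. Since $P(\Pi u)^2\le B\|u\|_2^2$ and $\|\Pi u\|_\infty\le\sqrt m\|u\|_2$, Bernstein's inequality gives a constant $C_B$ such that
\begin{equation}\label{moments}
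\{\E|P_0(\xi u)|^a\}^{1/a}\le C_B\,a\,\|u\|_2/\sqrt m,\qquad a\ge1 .
\end{equation}
Taking $u=\psi_i$ and using Minkowski's inequality gives $(\E\|\xi\|_2^4)^{1/2}\lesssim k/m$. Define
\[
\mathcal E=\Big\{\|\xi\|_\infty\le\frac1{2B},\quad \|\xi\|_2\le\frac{\sqrt m}{4eBC_B\,n}\Big\}.
\]
By Markov's inequality, the second condition fails with probability $\lesssim\min(1,n^2k/m^2)\le n\sqrt k/m$. Let $Q_\circ$ have density $g_\circ=g+\xi1_{\mathcal E}\ge1/(2B)$, so that $f=\xi1_{\mathcal E}/g$.

\noindent\textit{Bias.} The map $\Proj$ is $1$-Lipschitz in $L^2$. It is also $2$-Lipschitz in $L^1$. Indeed, $(h'-c_h)_+-(h'-c_{h'})_+$ has constant sign, so its $L^1$ norm is $|P_0(h'-c_h)_+-1|\le\|h-h'\|_1$.

On $\mathcal E$ we have $\hat g=g_\circ-b_1-b_2$. Put $g_1=\Proj(g_\circ-b_1)$. Then
\[
\|\Proj(\hat g)-g_1\|_1\le2\|b_2\|_1,\qquad
\|\sqrt{g_1}-\sqrt{g_\circ}\|_2^2\le2B\|g_1-g_\circ\|_2^2\le2B\|b_1\|_2^2 .
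\]
Total variation and squared Hellinger distance are both subadditive over products. Hence $\TV(Q^n,Q_\circ^n)\le n\|b_2\|_1+\sqrt{2Bn}\|b_1\|_2$ on $\mathcal E$.

\noindent\textit{Noise.} Since $P(fu)=1_{\mathcal E}P_0(\xi u)$, \eqref{moments} gives $\sigma\lesssim m^{-1/2}$. Next, $\chi=1_{\mathcal E}P_0(\xi f')$. Put $y=C_Bn\|f'\|_2/\sqrt m$. The definition of $\mathcal E$ ensures that $y\le1/(4e)$. Conditionally on $f'$, \eqref{moments} bounds the $L^{2j}$ norm of $n\chi$ by $2jy$. Therefore
\[
\Big[\E\Big\{\Big(\sum_{j=2}^n\binom nj\chi^j\Big)^2\,\Big|\,f'\Big\}\Big]^{1/2}
\le\sum_{j\ge2}\frac{(2jy)^j}{j!}\le\sum_{j\ge2}(2ey)^j\le2(2ey)^2 .
\]
Thus $\omega^4\lesssim\E y^4\lesssim n^4k^2/m^4$, and the claim follows from \eqref{overlap}. \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{thm2}, upper bound:}
The bound is trivial if $m<n$ or $m$ is bounded, so assume otherwise.

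\noindent\textit{Empirical generator.} Drawing $n$ holdout indices with or without replacement gives laws at total variation distance at most $n^2/(2m)$. Following Hoeffding \cite{Hoe}, write the law of $H$ under sampling without replacement as an average over all orderings of the holdout sample. Each ordering contributes the empirical law of $H$ on $\lfloor m/n\rfloor$ disjoint blocks, which are independent samples from $P^n$. By convexity and \cite{Kie},
\[
\E\Delta_H(P_m)\lesssim\sqrt{n/m}+n^2/m .
\]
This proves the bound if $k_*\ge n^2$. If $m^2/n^2\le k_*<n^2$, the right side of \eqref{rate} is one.

\noindent\textit{Remaining range.} Write $k=k_*$ and $\varepsilon=n\sqrt k/m$, and suppose that $k<\min(n^2,m^2/n^2)$. Then $N\ge m$ and $1<k<m$. In both cases of \eqref{N},
\[
k^{1+1/\bar p}<N\le m^{1+1/\bar p}(m/k)^{1/2}.
\]
As $N=k^{2s+1}$, the first inequality gives $2s>1/\bar p$, and the second gives $k^{2s+3/2}\le m^{1/\bar p+3/2}$. Hence $k\le m^{1-c}$ for a constant $c>0$, and $J-j_1\gtrsim\log m$.

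Condition on the set $\Lambda$ of retained indices. By \eqref{wav}, $\|v\|_\infty\lesssim K_J^{1/2}\|v\|_2$ on the retained span, so Proposition \ref{prop1} applies to the second half of the sample. Also by \eqref{wav}, $\|\xi\|_\infty\lesssim K_J^{1/2}\max_\Lambda|\ip{\xi}{\psi_{jl}}|$. Bernstein's inequality and a union bound give
\[
\Pr\{\|\xi\|_\infty>1/(2B)\mid\Lambda\}\lesssim K_Je^{-c'm/K_J}\lesssim1/m .
\]
By Jensen's inequality, it remains to show that
\begin{equation}\label{goal}
\E|\Lambda|\lesssim k,\qquad n\E\|b_1\|_2^2\lesssim\varepsilon^2,\qquad n\E\|b_2\|_1\lesssim\varepsilon
\end{equation}
for some decomposition $b_1+b_2=\sum_{(j,l)\notin\Lambda}\beta_{jl}\psi_{jl}$, where $\beta_{jl}=\ip{g}{\psi_{jl}}$.

\noindent\textit{Number of coefficients.} The Besov constraint, with H\"older's inequality when $p>2$, gives
\begin{equation}\label{besov}
\sum_l|\beta_{jl}|^{\bar p}\lesssim K_j^{1-\bar p(s+1/2)},\qquad j>j_0 .
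\end{equation}
The exponent is negative, and $k^{1-\bar p(s+1/2)}=kN^{-\bar p/2}$. For $j\le J$, Bernstein's inequality gives
\begin{equation}\label{tail}
\Pr(|\tilde\beta_{jl}-\beta_{jl}|\ge x/\sqrt m)\lesssim e^{-c''x},\qquad x>0.
\end{equation}
A coefficient retained above level $j_1$ has $|\beta_{jl}|>\tau_j/2$ or $|\tilde\beta_{jl}-\beta_{jl}|>\tau_j/2$. Choose $C_0$ so that $e^{-c''C_0/2}\le2^{-d-1}$. Then
\[
\E|\Lambda|\lesssim k+k(m/N)^{\bar p/2}+\sum_{j>j_1}K_j2^{-(d+1)(j-j_1)}\lesssim k .
\]

\noindent\textit{Omitted coefficients.} Extend the definition of $\tau_j$ to all $j>j_1$. For $a\in\{1,2\}$,
\begin{equation}\label{omit}
|\beta_{jl}|^a\Pr\{(j,l)\notin\Lambda\}\lesssim\min(|\beta_{jl}|,\tau_j)^a .
\end{equation}
This is immediate if $|\beta_{jl}|\le2\tau_j$. If $j\le J$ and $|\beta_{jl}|>2\tau_j$, then \eqref{tail} bounds the probability by a multiple of $(\sqrt m|\beta_{jl}|)^{-a}$. If $j>J$, then $|\beta_{jl}|\le B\|\psi_{jl}\|_1\lesssim(\log m)/\sqrt m\lesssim\tau_j$.

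There are three cases. In each, the geometric decay in $j$ absorbs the powers of $j-j_1$.

If $p\ge2$ or $m\le n^2$, then $N=m(m/n)^{2/\bar p}$. Take $b_2=0$. By \eqref{besov} and \eqref{omit},
\[
n\E\|b_1\|_2^2\lesssim n\sum_{j>j_1}\tau_j^{2-\bar p}K_j^{1-\bar p(s+1/2)}\lesssim n\,m^{\bar p/2-1}kN^{-\bar p/2}=\varepsilon^2 .
\]

If $p\le1$ and $m>n^2$, then $N=m^{1+1/p}$. Take $b_1=0$. Using also \eqref{wav},
\[
n\E\|b_2\|_1\lesssim n\sum_{j>j_1}\tau_j^{1-p}K_j^{1/2-p(s+1/2)}\lesssim n\,m^{(p-1)/2}\sqrt k\,N^{-p/2}=\varepsilon .
\]

If $1<p<2$ and $m>n^2$, then $N=m^2n^{2/p-2}$, so $nk^{-ps}=\varepsilon^p$. Put an omitted term in $b_1$ if $|\beta_{jl}|\le\varepsilon K_j^{-1/2}$, and in $b_2$ otherwise. By \eqref{wav} and \eqref{besov},
\[
n\|b_1\|_2^2\lesssim n\varepsilon^{2-p}\sum_{j>j_1}K_j^{-ps}\lesssim\varepsilon^2,\qquad
n\|b_2\|_1\lesssim n\varepsilon^{1-p}\sum_{j>j_1}K_j^{-ps}\lesssim\varepsilon .
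\]
So \eqref{goal} holds in all cases. \hfill$\square$

\section{Technical Lemmas for the Lower Bounds}

The lower bound uses two statistics. A linear statistic forces the generator to reproduce, on average, fine features that the holdout sample barely reveals. To do so, the generator must amplify noise, and a quadratic statistic detects this noise. The first step is related in spirit to fingerprinting arguments \cite{DSSUV} and to lower bounds on the bias--variance trade-off \cite{DSH}.

A \emph{test} is a $[0,1]$-valued function $\phi$ of $n$ observations and auxiliary randomness. For every $P\in\cP$ and every test, which may depend on $P$,
\begin{equation}\label{test}
\E|Q^n\phi-P^n\phi|\le\cR(Q).
\end{equation}
To see this, average $\phi$ over the auxiliary randomness and over permutations, which changes neither integral. Then write $\phi=\int_0^11\{\phi>x\}\,dx$ and use each indicator as a statistic.

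\begin{lemma}[Linear test]\label{lem1}
For every $P$ and every function $w$ with values in $[0,1/2]$, there is a test $\phi$ such that all probability measures $Q$ satisfy
\[
|Q^n\phi-P^n\phi|\ge c\min\Big\{1,\frac{n|Qw-Pw|}{\sqrt{1+nPw}}\Big\},
\]
where $c>0$ is universal.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem1}:}
Put $x_0=Pw$ and $j=\lfloor(n-1)x_0\rfloor$. Mark each $Z_i$ with probability $w(Z_i)$, and let $\phi$ indicate that there are more than $j$ marks. Then $Q^n\phi=G(Qw)$, where
\[
G'(x)=n\Pr\{\mathrm{Bin}(n-1,x)=j\}\ge0 .
\]
It suffices to show that this probability is $\gtrsim(1+nx_0)^{-1/2}$ when $x\in[0,1/2]$ and $n|x-x_0|\le\sqrt{1+nx_0}/8$. If $j=0$, then $(n-1)x\lesssim1$, so $(1-x)^{n-1}\gtrsim1$. If $j\ge1$, then $(n-1)x\asymp j\asymp1+nx_0$ and $|j-(n-1)x|\lesssim\sqrt j$. Stirling's formula then bounds the probability below by a constant times
\[
j^{-1/2}\exp\Big[-\frac{\{j-(n-1)x\}^2}{(n-1)x(1-x)}\Big]\gtrsim j^{-1/2}. \tag*{$\square$}
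\]

The next lemma gives a bounded statistic whose mean is at least proportional to a weak quadratic signal. This is what avoids a logarithmic loss. Vector norms without a subscript are Euclidean.

\begin{lemma}[Quadratic test]\label{lem2}
Let $W_i,W_i'$, $i=1,\ldots,k$, be independent. Suppose that $W_i$ and $W_i'$ are each a difference of independent Poisson variables with means $(\lambda_i+\mu_i)/2$ and $(\lambda_i-\mu_i)/2$. Put $a_i=|W_iW_i'|$ and $T=\tanh(\ip{W}{W'}/\|a\|)$, with $0/0=0$. Then $\E T=0$ if $\mu=0$. In general, with a universal $c>0$,
\[
\E T\ge\frac{c\|\mu\|^2}{1+\|\lambda\|+\|\mu\|^2}.
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem2}:}
The case $\mu=0$ follows by symmetry. Otherwise, changing the signs of both $W_i$ and $W_i'$ where needed, assume that $\mu_i\ge0$. Then $\Pr(W_i=x)\ge\Pr(W_i=-x)$ for $x>0$. Conditionally on all the absolute values $|W_i|,|W_i'|$, we can therefore write $W_iW_i'=a_i\zeta_i$, with independent signs $\zeta_i$ of means $b_i\ge0$.

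Suppose that $a\ne0$ and put $\bar a=a/\|a\|$. For $x\in[0,1]$, let $\Psi(x)$ be the mean of $\tanh(\sum_i\bar a_i\zeta_i)$ when the signs have means $xb_i$. Then $\Psi(0)=0$ and, with $S_i=\sum_{j\ne i}\bar a_j\zeta_j$,
\[
\Psi'(x)=\frac12\sum_ib_i\E\{\tanh(S_i+\bar a_i)-\tanh(S_i-\bar a_i)\}\ge0 .
\]
If $x\ip{\bar a}{b}\le1$, then $\E S_i^2\le2$, so $|S_i|\le2$ with probability at least $1/2$. For such $x$, we get $\Psi'(x)\ge\ip{\bar a}{b}/(2\cosh^23)$. Hence $\Psi(1)\gtrsim\min(1,\ip{\bar a}{b})$.

Put $A_i=a_ib_i=\E(W_iW_i'\mid|W_i|,|W_i'|)$ and $A=\sum_iA_i$, so that $\E A=\|\mu\|^2$. Removing the conditioning and applying Cauchy--Schwarz gives
\begin{equation}\label{CS}
\E T\gtrsim\E\frac{A}{A+\|a\|}\ge\frac{\|\mu\|^4}{\E\{A(A+\|a\|)\}}.
\end{equation}
Deleting coordinate $i$ decreases $A+\|a\|$ by at most $2a_i$. By independence,
\[
\E\{A(A+\|a\|)\}\le\E A\cdot\E(A+\|a\|)+2\sum_i\E(A_ia_i).
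\]
Here $\E\|a\|\le\{\sum_i(\lambda_i+\mu_i^2)^2\}^{1/2}\le\|\lambda\|+\|\mu\|^2$, and $\E(A_ia_i)=\{\E(W_i|W_i|)\}^2$.

Write $W_i=X+Y$, where $X$ is symmetric with variance $\lambda_i-\mu_i$ and $Y$ is an independent Poisson variable of mean $\mu_i$. Since $0\le(x+y)|x+y|-x|x|\le2|x|y+y^2$ for $y\ge0$,
\[
0\le\E(W_i|W_i|)\le\mu_i(2\sqrt{\lambda_i}+1+\mu_i).
\]
The denominator in \eqref{CS} is therefore $\lesssim\|\mu\|^2(1+\|\lambda\|+\|\mu\|^2)$. \hfill$\square$

\medskip
{\bf A Family of Perturbations.} Given an integer $k\ge1$, choose a level $j>j_0$ with $K_j\asymp k$ that contains $k$ translates of one wavelet, supported in disjoint congruent cubes $I_1,\ldots,I_k\subset[1/4,3/4]^d$. Rescale these wavelets to functions $u_i$ with $\|u_i\|_\infty=1$. Then $|I_i|\le1/k$, $\int u_i=0$ and $\int u_i^2=\kappa/k$, where $\kappa_0\le\kappa\le1$ for a constant $\kappa_0>0$.

For $\theta\in\{-1,0,1\}^k$, let $P_\theta$ have density $1+\alpha\sum_i\theta_iu_i$. Give $\theta$ the prior with independent coordinates and $\Pr(\theta_i=1)=\Pr(\theta_i=-1)=\pi/2$. Assume that
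\begin{equation}\label{admissible}
\pi\le1/2,\qquad k\pi\ge80,\qquad 0<\alpha\le c_0,\qquad \alpha\pi^{1/p}k^s\le c_0 .
\end{equation}
Let $\Theta$ be the set of $\theta$ with between $k\pi/2$ and $2k\pi$ nonzero coordinates. Chebyshev's inequality gives $\Pr(\Theta)\ge0.95$. For $\theta\in\Theta$, the perturbation has Besov norm $\lesssim\alpha\pi^{1/p}k^s$. Put $c_1=\kappa_0/320$, and fix a constant $c_0\le c_1/192$ small enough that $P_\theta\in\cP$ for all $\theta\in\Theta$.

The likelihood of the holdout sample factorizes over the cubes. So the $\theta_i$ are independent under the posterior, and $\theta_i=\pm1$ has posterior probability
\begin{equation}\label{posterior}
\pi_i^\pm=\frac{\pi\cL_i^\pm}{2\bar\cL_i},\qquad
\cL_i^\pm=\prod_{z}\{1\pm\alpha u_i(z)\},\qquad
\bar\cL_i=1-\pi+\frac\pi2(\cL_i^++\cL_i^-),
\end{equation}
where $z$ runs over the holdout sample. Define $\eta_i=|\pi_i^+-\pi/2|+|\pi_i^--\pi/2|$ and $t_i=Qu_i$.

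\begin{lemma}[Forced correlation]\label{lem3}
There is $c_2>0$ with the following property. If \eqref{admissible} holds and
\begin{equation}\label{small}
\cR(Q)\le c_2\min\Big\{1,\frac{n\alpha\pi}{\sqrt{1+n\pi}}\Big\},
\end{equation}
then every Borel set $\mathcal T\subset\mathbb R^k$ satisfies
\[
\Pr(\theta\in\Theta,\ t\notin\mathcal T)\ge0.4-\frac{8}{\alpha\kappa\pi}\E\Big[1\{t\in\mathcal T\}\sum_i\eta_i|t_i|\Big].
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem3}:}
Put $x=\alpha\kappa\pi/4$. Fix $\theta\in\Theta$ and let $u=\sum_i\theta_iu_i$, so that $P_\theta u\ge2x$ and $Qu=\ip{\theta}{t}$. Let $w_+$ and $w_-$ be the positive and negative parts of $u/2$. Both have $P_\theta$-mean at most $\pi$, because $P_\theta(I_i)=|I_i|\le1/k$. If $\ip{\theta}{t}<x$, then $|Qw-P_\theta w|\ge x/4$ for one of them. By Lemma \ref{lem1}, \eqref{test} and Markov's inequality, this has probability at most $0.05$ when $c_2$ is small. Hence
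\begin{equation}\label{corr}
\Pr(\theta\in\Theta,\ \ip{\theta}{t}\ge x)\ge0.9 .
\end{equation}

Now condition on the holdout sample and the generator's randomness, which together determine $t$. The posterior and prior laws of $\theta_i$ are within $\eta_i$ in total variation. Coupling the coordinates independently, we obtain a vector $\theta^\circ$ whose conditional law is the prior and for which $|\theta_i-\theta_i^\circ|$ has conditional mean at most $2\eta_i$. By symmetry, $\ip{\theta^\circ}{t}>0$ has conditional probability at most $1/2$. Markov's inequality for $|\ip{\theta-\theta^\circ}{t}|$ gives
\[
\Pr(t\in\mathcal T,\ \ip{\theta}{t}\ge x)\le\frac12+\frac2x\E\Big[1\{t\in\mathcal T\}\sum_i\eta_i|t_i|\Big].
\]
Subtracting this from \eqref{corr} proves the lemma. \hfill$\square$

\section{Proofs of the Lower Bounds}

\noindent{\bf Proof of Theorem \ref{thm2}, lower bound:}
Fix a generator $Q$.

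\noindent\textit{Step 1: the parametric term.} Take $k=1$ in the construction of the $u_i$. Let $P_0$ be uniform, and let $P_1$ have density $1+cm^{-1/2}u_1$. For small $c$, both lie in $\cP$ and $\TV(P_0^m,P_1^m)\le1/2$. Lemma \ref{lem1} with $w=(1+u_1)/4$ gives a test with $|P_1^n\phi-P_0^n\phi|\gtrsim\min(1,\sqrt{n/m})$. View $Q^n\phi$ as an estimator of $P^n\phi$. Le Cam's two-point inequality and \eqref{test} give
\begin{equation}\label{param}
2\cR(Q)\ge\{1-\TV(P_0^m,P_1^m)\}\,|P_1^n\phi-P_0^n\phi|\gtrsim\min(1,\sqrt{n/m}).
\end{equation}

\noindent\textit{Step 2: choice of the prior.} By \eqref{param}, we may assume that $m\ge2n$. Put
\[
k=\lfloor\min(k_*,n^2,m^2/n^2)\rfloor,\qquad \varepsilon=n\sqrt k/m .
\]
Then $1\le k\le m$ and $\varepsilon\le1$, and it remains to prove that $\cR(Q)\gtrsim\varepsilon$. Let $M\ge80$ be a constant to be fixed at the end. If $k\le Mm/n$, the claim follows from \eqref{param}. So assume that $k>Mm/n$. Since $k\le n^2$, this implies $n\ge2$ and $\varepsilon>M/n$. Choose $\pi$ and $\alpha$ as follows.
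\[
\begin{array}{lll}
\toprule
\text{Case} & \pi & \alpha/c_0\\ \midrule
p\ge2 & 1/2 & \sqrt{nk}/m\\
p<2,\ m\le n^2 & n/m & \sqrt{k/m}\\
1<p<2,\ m>n^2\quad & 1/n & n\sqrt k/m\\
p\le1,\ m>n^2 & m^{-1/2}\quad & \sqrt{k/m}\\ \bottomrule
\end{array}
\]
Substitution shows that every row satisfies
\[
\frac nm\le\pi\le\frac12,\qquad \alpha\le c_0\sqrt{\frac km},\qquad
\alpha\pi^{1/p}\le c_0\sqrt{\frac kN}\le c_0k^{-s},\qquad
\frac{n\alpha\pi}{\sqrt{1+n\pi}}\gtrsim\varepsilon .
\]
In particular, \eqref{admissible} holds. If \eqref{small} fails, then $\cR(Q)\gtrsim\varepsilon$ and we are done. So assume \eqref{small}.

\noindent\textit{Step 3: the generator is noisy.} The marginal density of the holdout sample is $\prod_i\bar\cL_i$. Under the uniform law, given the cube membership of each observation, the $\bar\cL_i$ are independent with mean one. Write $\E_0$ for expectation under the uniform law. Since $\bar\cL_i\ge1/2$ and $m\alpha^2\le k$, \eqref{posterior} gives
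\[
\E\Big(\pi_i^\pm-\frac\pi2\Big)^2=\frac{\pi^2}4\E_0\frac{(\cL_i^\pm-\bar\cL_i)^2}{\bar\cL_i}
\le2\pi^2\Big\{\Big(1+\frac{\alpha^2\kappa}k\Big)^m-1\Big\}\le\frac{4\pi^2m\alpha^2}k .
\]
Thus $\E\|\eta\|\le4\pi\alpha\sqrt m$. Apply Lemma \ref{lem3} with $\mathcal T=\{t:\|t\|\le c_1/\sqrt m\}$. By Cauchy--Schwarz, the subtracted term is at most $32c_1/\kappa\le0.1$. Hence there is a fixed $\theta\in\Theta$ such that, for a holdout sample from $P_\theta$,
\begin{equation}\label{large}
\Pr(\|t\|>c_1/\sqrt m)\ge0.3 .
\end{equation}
We work under this $P_\theta$ from now on.

\noindent\textit{Step 4: the noise is detectable.} Take two independent batches of observations, each of Poisson size with mean $n/4$. Their total size exceeds $n$ with probability at most $e^{-n/6}$. Hence \eqref{test} holds for $[0,1]$-valued functions of the two batches, with $\cR(Q)$ replaced by
\[
\cR'=\cR(Q)+e^{-n/6}.
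\]
We show that $\cR'\gtrsim\varepsilon$, and may assume for this purpose that $\cR'\le1/30$.

First we rule out heavy cubes. Let $X_i$ and $X_i'$ be the counts of the two batches in $I_i$. For draws from a given $Q$, they are independent Poisson variables with means $\lambda_i=nQ(I_i)/4$. Thus $\ip{X}{X'}$ has mean $\|\lambda\|^2$ and variance at most $\|\lambda\|^2+2\|\lambda\|^3$. Consider the event $\{\ip{X}{X'}\ge n^2/k\}$. For draws from $P_\theta$, it has probability at most $1/16$ by Markov's inequality. If $\|\lambda\|\ge24n/\sqrt k$, then $\|\lambda\|\ge24$, and Chebyshev's inequality gives it probability at least $1/2$ for draws from $Q$. Therefore
\begin{equation}\label{flat}
\Pr(\|\lambda\|\ge24n/\sqrt k)\le16\cR'/7\le0.1 .
\end{equation}

Next put $\bar u_i=P_\theta u_i/P_\theta(I_i)$, so that $|\bar u_i|\le\alpha$. Give each observation $z\in I_i$ an independent sign with mean $\{u_i(z)-\bar u_i\}/2$. Let $W_i$ and $W_i'$ be the sums of these signs in the two batches. For draws from $Q$, they satisfy the assumptions of Lemma \ref{lem2}, with the above $\lambda$ and
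\[
2\mu_i=nt_i/4-\bar u_i\lambda_i .
\]
For draws from $P_\theta$, the corresponding mean vector is zero. By \eqref{large} and \eqref{flat}, with probability at least $0.2$ we have both $\|\lambda\|<24n/\sqrt k$ and
\[
2\|\mu\|\ge\frac n4\|t\|-\alpha\|\lambda\|\ge\Big(\frac{c_1}4-24c_0\Big)\frac n{\sqrt m}\ge\frac{c_1n}{8\sqrt m}.
\]
Apply Lemma \ref{lem2} to the test $(1+T)/2$, which does not depend on $Q$. Since $n/\sqrt k\ge1$,
\[
\cR'\gtrsim\min\Big\{1,\frac{n^2/m}{n/\sqrt k}\Big\}=\varepsilon .
\]
The constant here does not depend on $M$, while $e^{-n/6}\le6/n\le6\varepsilon/M$. Taking $M$ large gives $\cR(Q)\gtrsim\varepsilon$, which proves \eqref{rate}.

\noindent\textit{Step 5: the threshold.} Put $b=4s+1-2/\bar p>0$, so that $\gamma=\min(1,1/b)$. By passing to subsequences, it suffices to consider two cases. If $m/n^2\to\infty$, then \eqref{threshold} holds and \eqref{rate} tends to zero. If $m/n^2$ is bounded, then $N\asymp m(m/n)^{2/\bar p}$, and
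\[
\Big(\frac nmN^{1/(4s+2)}\Big)^{4s+2}\asymp n\Big(\frac nm\Big)^b .
\]
In this case, \eqref{rate} tends to zero exactly when $m/n^{1+1/b}\to\infty$. For $b>1$ this is \eqref{threshold}, and for $b\le1$ neither condition can hold. \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{thm3}:}
For bounded $n$, the right side of \eqref{noisy} is negative once $c$ is small. So let $n$ be large, and take
\[
\pi=1/2,\qquad \alpha=n^{-1/2},\qquad k=\lfloor(c_0\sqrt n)^{1/s}\rfloor\asymp n^{d/(2r)}.
\]
Then \eqref{admissible} holds, and so does \eqref{small} if $c$ is small. Let $v=\sup_{P\in\cP}\E\TV(Q,P)$. The $u_i$ have disjoint supports, so $\|t\|_1\le\alpha+2\TV(Q,P_\theta)$. For $\mathcal T=\{t:\|t\|_1\le\alpha+20v\}$, Markov's inequality gives $\Pr(\theta\in\Theta,\ t\notin\mathcal T)\le0.1$. Lemma \ref{lem3} now yields
\begin{equation}\label{l1}
\alpha\lesssim(\alpha+20v)\E\max_i\eta_i .
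\end{equation}

By \eqref{posterior}, $\pi_i^\pm$ is a Lipschitz function of $(\log\cL_i^+,\log\cL_i^-)$ that equals $\pi/2$ at the origin. Hence $\eta_i\lesssim\min(1,\max_\pm|\log\cL_i^\pm|)$. Given $\theta$, each $\log\cL_i^\pm$ is a sum of $m$ iid terms bounded by $2\alpha$, with mean and variance $O(\alpha^2/k)$. The maximal form of Bernstein's inequality gives
\[
\E\max_i\eta_i\lesssim\min\Big(1,\frac{m\alpha^2}k\Big)+\alpha\sqrt{\frac{m\log(2k)}k}+\alpha\log(2k)
\lesssim\alpha\Big(1+\sqrt{\frac mk}\Big)\log(2n).
\]
Substituting this in \eqref{l1} proves \eqref{noisy}.

For the consequence, \eqref{param} gives $m\ge n$ eventually, and there is nothing to prove when $m>n^{1+d/(2r)}$. Otherwise, $\log m\asymp\log n$ and $n^{-1/2}\le m^{-r/(2r+d)}$. Then \eqref{noisy} gives
\[
\min\{1,n^{d/(2r)}/m\}=O\big(m^{-2r/(2r+d)}\log^{2a+2}n\big).
\]
The right side tends to zero, so $n^{d/(2r)}=O(m^{d/(2r+d)}\log^{2a+2}n)$. Raising this to the power $(2r+d)/d$ gives the claim. \hfill$\square$

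\end{document}
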